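# THE VOLUME COST OF UNNORMALIZED SCORES IN MULTIVARIATE CONFORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A highest-density region does not depend on the normalizing constant, which suggests that small prediction regions can be learned cheaply from unnormalized scores. We determine how far this is true in the worst case, measuring cost by score evaluations or by nonuniform circuit size. A learner receives $K\ge2$ scores, one of which already defines an accurate region with miscoverage $\alpha'$. It may return any region with marginal miscoverage $\alpha>\alpha'$. If $\alpha'<\alpha/K$, a Bonferroni intersection loses no volume. For $\alpha'>\alpha/K$ we prove three results. First, for mixtures of products from any family of finite-precision scores, the optimal log-volume ratio per factor equals the Kullback–Leibler error of the best *normalized* model computable from a score. The equality holds up to a logarithmic term and polynomial changes in cost. Second, well-specified models built from a self-reducible family by products and mixtures obey a dichotomy. If partition functions can be approximated efficiently, conditional highest-density regions are learnable at a dimension-free statistical rate. Otherwise every efficient learner loses a factor $\exp(d^{1-\delta})$ in dimension $d$, for every $\delta>0$. Third, for general black-box scores, and for circuits under the decisional Diffie–Hellman assumption, no efficient learner asymptotically improves on the whole response cube in dimension-scaled volume.

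## 1 INTRODUCTION

Let $X$ be a covariate, $Y\in[0,1]^d$ a response with conditional density $p(\cdot\mid x)$, and $\mu$ Lebesgue measure. Multivariate conformal regression seeks regions that solve

$$\underset{C}{\text{minimize}}\quad\mu(C)\qquad\text{subject to}\quad\mathbb P(Y\in C\mid X=x)\ge1-\alpha .\tag{1}$$

The solution is the conditional highest-density region (HDR), a superlevel set of $p(\cdot\mid x)$ (Hyndman, 1996). If $p(y\mid x)\propto e^{-s(x,y)}$, this set has the form $\{y:s(x,y)-t(x)\le0\}$. Testing membership therefore requires no integral.

Lebesgue-contrastive prediction (LECP; Anonymous, 2026) builds on this observation. It trains centered scores $g=s-t$, saves several checkpoints, and conformalizes the one with the smallest estimated volume. Both training and selection use Monte Carlo integration, whose variance grows with $d$. That paper leaves open whether better sampling can make the approach work in high dimension. The underlying question concerns every normalization-free method: how much volume must an efficient learner give up when its scores are hard to normalize?

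We study a favorable version of the problem. The learner is handed $K$ checkpoints. One of them already has an accurate shape and level, with conditional miscoverage at most $\alpha'<\alpha$. The learner needs only marginal coverage $1-\alpha$, and its output may be any region at all. A method that works for general hypothesis classes must in particular handle these classes of size $K$.

When $\alpha'<\alpha/K$, intersecting the conformalized checkpoints solves the problem (Proposition 1). We make three contributions for $\alpha/K<\alpha'<\alpha$. All concern worst-case instances, finite-precision scores, and query or nonuniform circuit cost.

1. **The optimal volume exponent.** For every score family, we identify the best achievable log-volume ratio per factor on mixtures of products of its members. Up to a logarithmic term and polynomial changes in cost, it is the Kullback–Leibler error of the best normalized model computable from a score (Theorem 1). On these classes, any learner can thus be replaced by one that thresholds a normalized model.
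2. **A dichotomy under exact specification.** For classes generated from a self-reducible family by products and mixtures, either the conditional HDR is efficiently learnable, or not even a factor $\exp(d^{1-\delta})$ is attainable. The first case occurs exactly when partition functions are efficiently approximable (Theorem 2).
3. **Maximal loss for rich classes.** With $2^{o(d)}$ observations and evaluations of general scores, no learner asymptotically beats the whole cube in dimension-scaled volume (Theorem 3). Hence no proposal distribution, adaptive or amortized, removes the dependence on dimension in general.

## 2 RELATED WORK

**Minimum-volume and highest-density prediction.** Scott & Nowak (2006) learn minimum-volume sets over restricted classes, and Yang & Kuchibhotla (2025) select the smallest of several conformal sets. Both treat volumes as available. HPD-split (Izbicki et al., 2022) and C-HDR (Dheur et al., 2025) use a normalized density estimate, while Braun et al. (2026) use a parameterization with tractable volume. Ohn (2026) obtains minimax statistical rates. The closest computational study is Gao et al. (2025). They show that competing with the smallest ball within $\exp(d^{1-\delta})$ is NP-hard if the output must be a ball, and they bypass this barrier by returning an ellipsoid. Our lower bounds do not restrict the output.

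**Hardness for unnormalized models.** Noise-contrastive estimation (Gutmann & Hyvärinen, 2012) can be inconsistent for conditional models (Ma & Collins, 2018) and exponentially inefficient for particular noise laws (Lee et al., 2022; Chehab et al., 2023). These results concern specific estimators. Bogdanov et al. (2008) show that it is hard to decide which of two Markov random fields with hidden nodes generated a sample. Blanca et al. (2020) reduce approximate counting to identity testing for spin systems, which is the closest precedent for Theorem 2(ii). Hardness of identifying a model does not by itself prevent a learner from covering the data with a small set. We need two data laws that require very different volumes and yet look alike.

**Computational entropy.** Minimax arguments relating pseudoentropy to prediction are due to Barak et al. (2003) and Vadhan & Zheng (2012); see also Hu & Vadhan (2025). Lemma 2 adapts this method to exponentially many response cells. It does so by letting the law of the conditioning variable change, as in Gentry & Wichs (2011). Finzi et al. (2026) study a time-bounded entropy that is also defined through efficient normalized models.

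## 3 PREDICTION FROM UNNORMALIZED CHECKPOINTS

### 3.1 Scores and Cost

A *score family* $\mathcal F$ is a set of scores, each with a size. A score $s$ of size at most $\ell$ is a function on $[0,1]^b$ for some $b\le\ell$. It is constant on the dyadic cells of side $2^{-\ell}$, and its values are $\ell$-bit rationals in $[-\ell,\ell]$. Let $\mathcal F_{\ell,b}$ be the finite set of members with size at most $\ell$ and dimension $b$. Write

$$Z(s)=\int e^{-s}\,d\mu,\qquad p_s=e^{-s}/Z(s).$$

A *composite score* is a formula with leaves in $\mathcal F$, built from three operations:

- the *shift* $s+c$ by a rational constant;
- the *sum* $(s\oplus s')(y,y')=s(y)+s'(y')$, which forms a product law;
- the *gate* $(s\vee s')(u,y)$, equal to $s(y)$ for $u<1/2$ and to $s'(y)$ otherwise, which forms a mixture of two scores of equal dimension.

Thus $Z(s\oplus s')=Z(s)Z(s')$ and $Z(s\vee s')=\{Z(s)+Z(s')\}/2$. The size of a formula adds the sizes of its leaves, the magnitudes and bit lengths of its constants, and the number of operations.

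Unless stated otherwise, every result holds in each of two models. In both, the formula is visible and each observation read, including the test pair, costs one unit.

- In the **query model**, leaves are black boxes. Each evaluation costs one unit, and all other computation is free.
- In the **circuit model**, a leaf of size $\ell$ has an $\ell$-bit description from which it can be evaluated in polynomial time. An algorithm is a randomized Boolean circuit, one for each size bound, and each gate costs one unit.

### 3.2 Checkpoints and Learners

An *instance* of size $S$ consists of a law for $(X,Y)$ and checkpoints $g_1,\dots,g_K$. Each $g_k(x,\cdot)$ is a composite score of size at most $S$.

**Definition 1 (Accurate and well-specified instances).** An instance is *$\alpha'$-accurate* if, for some index $k^\star$, the region $C^\star(x)=\{y:g_{k^\star}(x,y)\le0\}$ satisfies

$$\int_{C^\star(x)}\min\big\{p(y\mid x),\,p_{g_{k^\star}(x,\cdot)}(y)\big\}\,d\mu(y)\ge1-\alpha'\qquad\text{for every }x.\tag{2}$$

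It is *well specified* if $p(\cdot\mid x)=p_{g_{k^\star}(x,\cdot)}$ for every $x$.

Condition (2) leaves a fraction $\alpha'$ of the conditional law unconstrained. When both properties hold, with the same $k^\star$, the region $C^\star(x)$ is an exact conditional HDR with coverage at least $1-\alpha'$.

A *learner* receives i.i.d. observations and a test pair $(x,y)$, together with the $K$ formulas at each covariate, and accepts or rejects $y$. For a fixed sample and random seed, $\widehat C(x)$ is the set of accepted responses. In the query model, covariates are labels, and the learner may also query the checkpoints at unobserved labels. In the circuit model, we identify a covariate with its $K$ formulas.

A learner is *valid* if $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$ on the instances considered. Our algorithms have this property for every distribution. The *competitive ratio* is the supremum of $\mathbb E\mu(\widehat C(X))/\mathbb E\mu(C^\star(X))$ over the $\alpha'$-accurate instances considered. Its $d$-th root compares the dimension-scaled volumes reported by Anonymous (2026).

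### 3.3 Normalizers and Conformal Calibration

**Definition 2 (Normalization deficit).** A *normalizer* for $\mathcal F_{\ell,b}$ is a randomized algorithm that maps a score $s$ and the cell of $y$ to a number $q(s,y)\in[e^{-4\ell},e^{4\ell}]$, with $\mathbb E\int q(s,y)\,d\mu(y)\le1$ for every $s\in\mathcal F_{\ell,b}$. Its *deficit* is

$$\max_{s\in\mathcal F_{\ell,b}}\ \mathbb E\log\frac{p_s(Y)}{q(s,Y)},\qquad Y\sim p_s .$$

Let $\Delta_{\ell,b}(T)$ be the infimum of the deficit over normalizers of cost at most $T$.

If $q(s,\cdot)$ is a deterministic probability density, such as a flow computed from $s$, the deficit is its worst-case Kullback–Leibler error. Randomization also admits unbiased likelihood estimates.

Let $J$ be the least power of two exceeding $K$, and put $m=\ell^3$. Nested gates divide the cube into $J$ *slots* of equal volume. Let $\mathcal G_{\ell,b}$ be the class of composite scores

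$$g(u,y_1,\dots,y_m)=c_u+\sum_{i=1}^m s_{u,i}(y_i),\qquad s_{u,i}\in\mathcal F_{\ell,b},\tag{3}$$

where $u$ denotes the slot and the offsets $c_u$ have magnitude and bit length at most $\ell^5$. These are mixtures of $J$ product laws in dimension $d=mb+\log_2J$. Let $R_{\ell,b}(T)$ be the infimum of the competitive ratio over valid learners of cost at most $T$, for checkpoints in $\mathcal G_{\ell,b}$.

Algorithm 1 turns a normalizer into such a learner. The *conformal quantile* of $n$ numbers at level $\alpha$ is the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of them, after $+\infty$ is appended.

> **Algorithm 1** Conformal prediction with a normalizer
>
> **Require:** normalizer $q$, checkpoints in $\mathcal G_{\ell,b}$, observations $(X_i,Y_i)_{i\le n}$.
>
> 1. Set $Q_k(x,y)=\prod_{i=1}^m q(s_{u,i},y_i)$, where $u$ is the slot of $y$ and $s_{u,i}$ are the leaves of $g_k(x,\cdot)$. Use independent seeds for the factors.
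> 2. Set $Q=K^{-1}\sum_kQ_k$.
> 3. Compute the conformal quantile $\widehat\gamma$ of the values $-Q(X_i,Y_i)$, with fresh seeds for each observation.
> 4. **Return** $\widehat C(x)=\{y:-Q(x,y)\le\widehat\gamma\}$, with fresh seeds shared by all $y$.

## 4 THEORETICAL ANALYSIS

Fix $K\ge2$ and $0<\alpha'<\alpha<1$. Constants may depend on these three quantities unless they are called absolute. Complete proofs are in Appendix A.

### 4.1 The Bonferroni Regime

With enough slack in coverage, volumes need not be compared. The following is the usual Bonferroni argument (see, e.g., Lei et al., 2018).

**Proposition 1 (No loss below $\alpha/K$).** *Let $\alpha'<\alpha/K$. Conformalize each checkpoint at level $\alpha/K$ on $n>1/(\alpha/K-\alpha')$ observations, and intersect the regions. This learner is valid. On an $\alpha'$-accurate instance, $\widehat C(x)\subseteq C^\star(x)$ for all $x$ with probability at least $1-\exp\{-2n(\alpha/K-\alpha'-1/n)^2\}$.*

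### 4.2 The Optimal Volume Exponent

Once $\alpha'$ exceeds $\alpha/K$, the attainable volume is governed by the normalization deficit.

**Theorem 1 (Volume exponent equals normalization deficit).** *Let $\alpha/K<\alpha'<\alpha$. There are constants $C$ and $\ell_0$ such that the following holds for every score family, every $\ell\ge\ell_0$, every $b$ with $\mathcal F_{\ell,b}\neq\emptyset$, and every $T\ge1$. With $m=\ell^3$ and $T^+=(\ell T)^C$,*

$$\frac1m\log R_{\ell,b}(T^+)\le\Delta_{\ell,b}(T)+1,\tag{4}$$

$$\Delta_{\ell,b}(T^+)\le\frac1m\log R_{\ell,b}(T)+11\log\ell .\tag{5}$$

*Algorithm 1 attains (4).*

When $b/\log\ell\to\infty$, the optimal dimension-scaled ratio is therefore

$$R^{1/d}=\exp\{\Delta/b+o(1)\},$$

up to polynomial changes in cost. The exponent is the same throughout $\alpha/K<\alpha'<\alpha$, and Proposition 1 removes the loss entirely below that interval.

The substantial direction is (5). The learner is asked only for membership in one region at one coverage level, and it may use the data in any way. Its existence nevertheless implies the existence of a normalized model with the corresponding likelihood. Combining (5) with (4), thresholding that model gives the same dimension-scaled ratio, up to a factor $1+o(1)$ in this regime.

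### 4.3 A Dichotomy for Well-Specified Models

The hard instances for Theorem 1 use the unconstrained mass in (2). We next require one checkpoint to be exactly correct, and allow all composite scores.

An *FPRAS* for $\mathcal F$ estimates $\log Z(s)$ within $\varepsilon$, with probability at least $3/4$, at cost polynomial in $1/\varepsilon$ and the size of $s$. The family is *self-reducible* if approximating integrals of $e^{-s}$ over dyadic boxes reduces, at polynomial cost, to approximating partition functions in $\mathcal F$.

**Theorem 2 (Dichotomy).**

*(i) Suppose $\mathcal F$ is self-reducible and has an FPRAS. There is a valid learner with $2n$ observations and cost $\mathrm{poly}(S,K,n)$ that has the following guarantee on well-specified instances of size $S$. For some data-dependent $e(\cdot)\ge0$ and an absolute constant $C$,*

$$\mathbb E\,e(X)\le C\sqrt{\frac{\log K}{n}},\qquad\Big|\int_{\widehat C(x)}p(y\mid x)\,d\mu(y)-(1-\alpha)\Big|\le e(x)\quad\text{for all }x.$$

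*Moreover, $\widehat C(x)$ has no more volume than any set of conditional probability at least $1-\alpha+e(x)$.*

*(ii) Suppose $\mathcal F$ has no FPRAS, and let $\alpha/K<\alpha'<\alpha$. There is a constant $c>0$ with the following property. For every $\delta\in(0,1)$ and every valid learner of polynomial cost, at infinitely many size bounds some well-specified $\alpha'$-accurate instance satisfies*

$$\mathbb P\Big(\mu(\widehat C(X))\ge e^{d^{1-\delta}}\sup_x\mu(C^\star(x))\Big)\ge c.\tag{6}$$

Part (i) combines known tools: the passage from counting to sampling (Jerrum et al., 1986), likelihood selection (Wong & Shen, 1995), and HPD-split. Part (ii) is the new direction. Together they show that, for self-reducible families, a very coarse approximation with two checkpoints already implies near-optimal regions with approximate conditional coverage for any polynomial number of checkpoints.

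The idea behind (ii) is that each covariate comes with only one response. That response falls in one branch of a gate. If partition functions are hard, it does not reveal whether the other branch carries comparable mass. Across $m$ gates, this hides a factor $2^m$ of volume.

## 5 CONSEQUENCES FOR CONCRETE SCORE FAMILIES

### 5.1 Circuits and Spin Systems

This subsection uses the circuit model. Scores computed by Boolean circuits include neural networks at finite precision. They are self-reducible and closed under our three operations. They have an FPRAS if $\mathrm{NP}\subseteq\mathrm{P/poly}$, because approximate counting is possible with an NP oracle (Stockmeyer, 1983). Conversely, an FPRAS decides satisfiability. Theorem 2 thus gives alternative (i) if $\mathrm{NP}\subseteq\mathrm{P/poly}$ and alternative (ii) otherwise.

Counting thresholds also transfer. Fix $L\ge3$ and a rational $\beta>0$. Let $\mathcal F$ contain the antiferromagnetic Ising scores $\beta\sum_{ij\in E}\sigma_i\sigma_j+\sum_ih_i\sigma_i$ on graphs of degree at most $L$, where $\sigma_i=\pm1$ encodes the first bit of $y_i$. Fixing a spin only changes the fields and an additive constant, so $\mathcal F$ is self-reducible. An approximation scheme exists when $(L-1)\tanh\beta<1$ (Zhang et al., 2011). Approximation is NP-hard under randomized reductions when $(L-1)\tanh\beta>1$ (Sly & Sun, 2014). Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, composite Ising scores therefore pass from (i) to (ii) exactly at this threshold.

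### 5.2 General Scores

For rich families, the loss is the largest possible on the dimension-scaled axis.

**Theorem 3 (No improvement on the whole cube).** *Let $\alpha/K<\alpha'<\alpha$ and fix an integer $t\ge1$. Consider a valid learner in either of two settings:*

*(i) the query model, with arbitrary scores of size $O(d)$ and cost $2^{o(d)}$;*

*(ii) the circuit model, with circuit scores and polynomial cost, assuming that the decisional Diffie–Hellman (DDH) problem is hard for polynomial-size circuits.*

*Then there are well-specified $\alpha'$-accurate instances with $d\to\infty$ on which*

$$\sup_x\mu(C^\star(x))^{1/d}\le2^{-t}+o(1)\qquad\text{and}\qquad\big\{\mathbb E\mu(\widehat C(X))\big\}^{1/d}\to1 .$$

Monte Carlo checkpoint selection is a learner in the query model, for any proposal computed from the data and earlier evaluations. Part (i) applies to all such procedures.

## 6 CONCLUSIONS

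An HDR can be represented without normalization, but in the worst case it cannot be learned that way. Beyond the Bonferroni threshold, the volume exponent on mixtures of products equals the normalization deficit, up to a logarithmic term and polynomial changes in cost. For well-specified composite models over a self-reducible family, efficient learning is possible exactly when partition functions are efficiently approximable.

**Limitations and future work.** The lower bounds are worst-case statements, and they do not conflict with good performance in moderate dimension. The circuit reductions are nonuniform. The hard instances are multimodal and have many distinct covariates, so classes without these features may be easier. Theorem 1 is stated for the product classes (3), and we do not know the exact exponent under exact specification. The boundary case $\alpha'=\alpha/K$ also remains open.

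## A THEORETICAL PROOFS

### A.1 Notation and preliminary facts

**Entropy and buckets.** Write $H(\nu)=-\int\nu\log\nu\,d\mu$, which is at most zero on the unit cube. For $s\in\mathcal F_{\ell,b}$ we have $|\log Z(s)|\le\ell$, $|\log p_s|\le2\ell$, and $\operatorname{Var}\log p_s(Y)\le\ell^2$. A *bucket of width $\zeta$* is a nonempty set

$$\mathcal B=\{s\in\mathcal F_{\ell,b}:\ z_0\le\log Z(s)<z_0+\zeta,\ \ h\le H(p_s)<h+\zeta\},\qquad z_0,h\in\zeta\mathbb Z.$$

When $1/\zeta$ is an integer, there are at most $(2\ell/\zeta+1)^2$ buckets.

**Tests.** A *test* is an algorithm with output in $\{0,1\}$, and negating its output is free. Two laws are *$(T,\eta)$-indistinguishable* if the acceptance probabilities of every test of cost at most $T$ differ by at most $\eta$. By averaging, any randomness independent of the input can be fixed. This includes the position of a response within its cell.

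We use the standard hybrid argument. Replacing $j$ independent inputs, one at a time, by $(T,\eta)$-indistinguishable inputs changes the acceptance probability of a cost-$T$ test by at most $j\eta$.

### A.2 Proof of Proposition 1

*Proof.* By exchangeability, each conformalized region has miscoverage at most $\alpha/K$. A union bound gives validity.

The conformal quantile for $g_{k^\star}$ is at most zero whenever a fraction at least $1-\alpha/K+1/n$ of the observations lies in $C^\star$. By (2), each observation does so with probability at least $1-\alpha'$. Hoeffding's inequality gives the stated bound. ∎

### A.3 Two lemmas

The first lemma is used in all three lower bounds.

**Lemma 1 (Confusable scores force large regions).** *Let $\alpha/K<\alpha'<\alpha$. There are constants $c,\kappa_0\in(0,1)$ with the following property.*

*Let $\mathsf N$ ("narrow") and $\mathsf W$ ("wide") be finitely supported laws of a composite score $G$ on $[0,1]^D$, whose formulas differ only in their leaves. Draw $Y\sim p_G$ under $\mathsf N$, and $Y\sim\nu_G$ under $\mathsf W$, for given densities $\nu_G$. Suppose that for some $z,M,\Gamma\in\mathbb R$ and $T\ge1$:*

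*(a) every narrow $G$ satisfies $|\log Z(G)-z|\le\kappa_0$ and $\mathbb P(p_G(Y)\ge e^{-M}\mid G)\ge1-\kappa_0$;*

*(b) under $\mathsf W$, $\mathbb P(\nu_G(Y)\le e^{-M-\Gamma})\ge1-\kappa_0$;*

*(c) the two laws of $(G,Y)$ are $(T,\kappa_0/T)$-indistinguishable.*

*Then every valid learner of cost at most $T$ has an $\alpha'$-accurate instance on which*

$$\sup_x\mu(C^\star(x))\le e^M/c,\qquad\mathbb P\big(\mu(\widehat C(X))\ge c\,e^{M+\Gamma}\big)\ge c.\tag{7}$$

*The checkpoints place a shifted draw of $G$ in each of $J$ slots. The instance can be taken well specified if, in addition,*

*(d) $\nu_G=p_G$, and $\log Z(G)$ is always within $\kappa_0/T$ of $z$ under $\mathsf N$ and of some $z'$ under $\mathsf W$.*

*Proof.* Choose $a$ with $\alpha/K<a<\min\{\alpha',1/K\}$. Put $w_u=a$ for $u\le K$ and $w_u=(1-Ka)/(J-K)$ for $K<u\le J$. Let $\theta=(a-\alpha/K)/3$. Take $\kappa_0\le\theta/13$ so small that $(1-a)(1-\kappa_0)e^{-4\kappa_0}\ge1-\alpha'$.

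Under (d), set $\iota=\kappa_0/T$. Otherwise set $\iota=\kappa_0$ and let $z'$ be the maximum of $\log Z(G)$ over wide $G$.

*The $K$ worlds.* A covariate carries independent scores $G_1,\dots,G_J$. In world $k\le K$, the score $G_k$ is wide and the others are narrow. The response falls in slot $u$ with probability $w_u$. Within that slot it follows $\nu_{G_u}$ if $u=k$ and $p_{G_u}$ otherwise.

In every world, the checkpoints are

$$g_j(x;u,y)=G_u(y)+z\mathbf 1\{u\ne j\}+z'\mathbf 1\{u=j\}-\log w_u-\tau,\qquad j\le K,$$

where $\tau=M+1+\max_u\log(1/w_u)$ and each offset is rounded to within $\iota$. In the query model, $X$ is uniform on at least $T^2/\kappa_0$ labels, and the scores at the labels are drawn independently in advance. Each realization of this table is an instance.

*Checkpoint $k$ is accurate in world $k$.* Slot $u$ contributes at most $e^{2\iota}w_ue^\tau/J$ to $Z(g_k(x,\cdot))$. It contributes at least $e^{-2\iota}w_ue^\tau/J$ if $u\ne k$, and also if $u=k$ under (d). Hence

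$$\mu(C^\star(x))\le Z(g_k(x,\cdot))\le e^\tau ,$$

and the model gives each narrow slot probability at least $e^{-4\iota}w_u$. In a narrow slot, $p_{G_u}(y)\ge e^{-M}$ implies

$$g_k\le M+2\iota-\log w_u-\tau\le0 .$$

By (a), the integral in (2) is therefore at least $(1-a)(1-\kappa_0)e^{-4\kappa_0}\ge1-\alpha'$.

Under (d), replace the conditional law by $p_{g_k(x,\cdot)}$. This preserves (2), makes the instance well specified, and changes each observation by at most $4\kappa_0/T$ in total variation.

*The worlds look alike.* Let $\mathbb P_k$ denote a run of the learner in world $k$, including the test pair and the random table. Let $\mathbb P_0$ denote a run with slot probabilities $w_u$ and independent narrow scores in all slots at every covariate touched.

We compare them in three steps. Undoing the replacement under (d) costs at most $4\kappa_0$. Making the observed labels distinct in the query model costs at most $\kappa_0$. Finally, a run touches at most $T$ covariates. Attach a response to every slot at each of them, and replace the pair in slot $k$ by a narrow pair, in the order in which the covariates are first touched. By (c), this hybrid costs at most $\kappa_0$. Thus

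$$|\mathbb P_k(E)-\mathbb P_0(E)|\le6\kappa_0\tag{8}$$

for every event $E$ determined by the slot $U$ of the test response and the learner's decision.

*Some wide slot is covered.* Validity in world 1 and (8) give $\mathbb P_0(U\le K,\ \text{accept})\ge Ka-\alpha-6\kappa_0$. Hence some $k\le K$ has

$$\mathbb P_0(U=k,\ \text{accept})\ge3\theta-6\kappa_0 .$$

Apply (8) again, followed by (b). In world $k$, with probability at least $3\theta-13\kappa_0\ge2\theta$, the test response is accepted and satisfies $p(Y\mid X)\le Je^{-M-\Gamma}$.

Condition on the sample, the seed, the table, and $X$. With probability at least $\theta$, the last event has conditional probability at least $\theta$. Whenever it does, $\mu(\widehat C(X))\ge\theta e^{M+\Gamma}/J$. In the query model, fix a table for which the probability is still at least $\theta$. This proves (7) with $c=\min\{\theta/J,\ e^{M-\tau}\}$. ∎

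The second lemma shows that an obstacle to normalization produces a confusable pair. For a law $\pi$ on scores, write $H(\pi)=\mathbb E_\pi H(p_s)$ and attach a response $Y\sim p_s$. For a joint law $\rho$ of $(s,Y)$ with conditional densities $\rho_s$, write $H(\rho)=\mathbb E_\rho H(\rho_s)$.

**Lemma 2 (Duality).** *Let $\ell$ be sufficiently large, $\mathcal B\subseteq\mathcal F_{\ell,b}$ nonempty, $T\ge1$, and $\eta\in(0,1)$. There is a number $v\in[0,2\ell]$ for which both of the following hold.*

*(i) There are $(T,\eta)$-indistinguishable laws $\pi$ and $\rho$ of $(s,Y)$ such that $\pi$ is supported on $\mathcal B$, $\rho$ is supported on $\mathcal F_{\ell,b}$, $\rho_s\le e^{3\ell}$, and $H(\rho)\ge H(\pi)+v$.*

*(ii) Some normalizer for $\mathcal F_{\ell,b}$ of cost $\mathrm{poly}(\ell,T,1/\eta)$ satisfies $\mathbb E\log\{p_s(Y)/q(s,Y)\}\le v+4$ for every $s\in\mathcal B$.*

*Proof.* Put $\Lambda=2\ell/\eta$ and consider the zero-sum game with payoff

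$$\Phi(\pi,\rho;\varphi)=H(\rho)-H(\pi)+\Lambda(\mathbb E_\rho\varphi-\mathbb E_\pi\varphi).$$

The maximizer chooses $\pi$ on $\mathcal B$ and a joint law $\rho$ whose conditional densities are constant on cells and at most $e^{3\ell}$. The minimizer chooses a mixture $\varphi$ of tests of cost at most $T$.

Both strategy sets are finite-dimensional, convex, and compact. The payoff is continuous and linear in $\varphi$. It is concave in $(\pi,\rho)$, because conditional entropy is concave in the joint law and $H(\pi)$ is linear. The game therefore has a saddle point. Its value $v$ is nonnegative, since the maximizer may take $\rho=\pi$.

*Part (i).* At an optimal $(\pi,\rho)$, let $\mathrm{adv}$ be the largest difference in acceptance probability of a cost-$T$ test. Then

$$0\le v=H(\rho)-H(\pi)-\Lambda\,\mathrm{adv}.$$

Since $H(\rho)-H(\pi)\le2\ell$, we obtain $v\le2\ell$, $\mathrm{adv}\le\eta$, and the entropy gap.

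*Part (ii).* Take an optimal $\varphi$ and set $f=\Lambda\varphi-\max_\rho\{H(\rho)+\Lambda\mathbb E_\rho\varphi\}$. For every $s\in\mathcal F_{\ell,b}$ and every cellwise constant density $\nu\le e^{3\ell}$,

$$\int\nu\,\{f(s,\cdot)-\log\nu\}\,d\mu\le0.\tag{9}$$

Optimality of $\varphi$ also gives, for every $s\in\mathcal B$,

$$\int p_s\,\{f(s,\cdot)-\log p_s\}\,d\mu\ge-v.\tag{10}$$

Let $\bar f=\min\{f,3\ell\}$ and $I=\int e^{\bar f(s,\cdot)}d\mu$. If $I>1$, then $\nu=e^{\bar f}/I$ is admissible in (9) and makes its left side at least $\log I>0$. Hence

$$\int e^{\bar f(s,\cdot)}\,d\mu\le1\qquad\text{for every }s\in\mathcal F_{\ell,b}.\tag{11}$$

We next show that truncation loses little. Fix $s\in\mathcal B$. Let $A=\{y:f(s,y)>3\ell\}$, let $\omega=\int_Ap_s\,d\mu$, and put $\lambda=e^\ell-1$. By (11), $\mu(A)\le e^{-3\ell}$, so $\omega\le e^{-\ell}$. Therefore

$$\nu=\lambda p_s\mathbf 1_A+(1-\lambda\omega)p_s$$

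is a density bounded by $e^\ell p_s\le e^{3\ell}$. Insert it in (9). Using $\log\nu\le3\ell$ for the first term, and Gibbs' inequality with (10) for the second, gives

$$0\ge\lambda\int p_s(f-\bar f)\,d\mu-v .$$

Thus $\int p_s(f-\bar f)\,d\mu\le2\ell/(e^\ell-1)$.

Finally, average $O(\Lambda^2\ell^2)$ tests drawn from $\varphi$. By Hoeffding's inequality, this gives $\widehat f$ with $|\widehat f-f|\le1$ except with probability $2^{-3\ell^2}$ on each input. In the circuit model there are fewer than $2^{3\ell^2}$ inputs, so one draw works for all of them and can be hardwired.

Clip $\widehat f$ to $[-\ell,3\ell]$ and let $q=e^{\widehat f-2}$, computed to polynomially many bits. By (11),

$$\mathbb E\int q\,d\mu\le e^{-2}\big(e+e^{-\ell}+e^{3\ell}2^{-3\ell^2}\big)+o(1)\le1 .$$

Also $\mathbb E\log q\ge\bar f-3-o(1)$ pointwise. Combining this with (10) and the truncation bound proves (ii). ∎

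### A.4 Proof of Theorem 1

*Proof of (4).* Run Algorithm 1 with a normalizer of cost $T$ and deficit $\Delta\le\Delta_{\ell,b}(T)+1/2$. The calibration and test scores are exchangeable, so the learner is valid. Independence of the seeds gives $\mathbb E\int Q(x,y)\,d\mu(y)\le1$ for every $x$.

Put $\varepsilon=(\alpha-\alpha')/5$, $V^\star=\mathbb E\mu(C^\star(X))$, and $p^\star_x=p_{g_{k^\star}(x,\cdot)}$. Define

$$\Xi=\log J+m\Delta+6\ell\sqrt{m/\varepsilon}.$$

The integrand in (2), restricted to $C^\star$, defines a measure of mass at least $1-\alpha'$. This measure is dominated by both the data law and the model. Averaged over seeds, it gives mass at most $\varepsilon$ to each of the following events:

- $\log(p_x^\star/Q_{k^\star})>\Xi$. Under $p^\star_x$, given the slot, the left side is at most $\log J$ plus $m$ independent terms. Each has mean at most $\Delta$ and magnitude at most $6\ell$, so Chebyshev's inequality applies.
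- $p_x^\star(y)<\varepsilon/\mu(C^\star(x))$. This follows by integrating over $C^\star(x)$.
- $\mu(C^\star(x))>V^\star/\varepsilon$. This is Markov's inequality.

Outside these events, $Q\ge c^\star:=\varepsilon^2e^{-\Xi}/(KV^\star)$. Hence

$$\mathbb P(Q(X,Y)\ge c^\star)\ge1-\alpha'-3\varepsilon=1-\alpha+2\varepsilon .$$

Take $n=\lceil\ell d/\varepsilon^2\rceil$. By Hoeffding's inequality, $\widehat\gamma\le-c^\star$ except with probability $e^{-2n\varepsilon^2}\le2^{-\ell d}$. This is at most $V^\star$, since each $C^\star(x)$ contains a cell. Markov's inequality for $Q$ now gives

$$\mathbb E\mu(\widehat C(X))\le1/c^\star+V^\star=(K\varepsilon^{-2}e^{\Xi}+1)V^\star .$$

Since $\Xi/m=\Delta+o(1)$ and the cost is polynomial in $\ell$ and $T$, this proves (4). ∎

*Proof of (5).* Divide $\mathcal F_{\ell,b}$ into at most $9\ell^{10}$ buckets of width $\ell^{-4}$. Apply Lemma 2 to each with $\eta=\kappa_0/(Tm)$, and let $v$ be the largest resulting value. The average of the bucket normalizers is a normalizer of cost $\mathrm{poly}(\ell,T)$. Therefore

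$$\Delta_{\ell,b}(T^+)\le v+4+\log(9\ell^{10}).\tag{12}$$

Take a bucket attaining $v$, with parameters $z_0,h$ and laws $\pi,\rho$. Let $G=s_1\oplus\dots\oplus s_m$, where the pairs $(s_i,Y_i)$ are i.i.d. from $\pi$ under $\mathsf N$ and from $\rho$ under $\mathsf W$. Set

$$z=mz_0,\qquad M=m(h+1),\qquad\Gamma=m(v-2).$$

We check the hypotheses of Lemma 1 for large $\ell$.

(a) Every narrow $G$ has $|\log Z(G)-z|\le1/\ell$. Given $G$, the variable $-\log p_G(Y)$ has mean at most $mh+1/\ell$ and variance at most $m\ell^2$. It exceeds $M$ with probability $O(1/\ell)$.

(b) Under $\rho$, the variable $-\log\rho_s(Y)$ has mean at least $h+v$. It is at least $-3\ell$, and it exceeds any $r>0$ with probability at most $e^{-r}$. Its second moment is thus at most $9\ell^2+2$. The sum of $m$ independent copies falls below $m(h+v-1)=M+\Gamma$ with probability $O(1/\ell)$.

(c) This is a hybrid over the $m$ factors.

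The checkpoints produced by Lemma 1 belong to $\mathcal G_{\ell,b}$, because their offsets are $O(\ell^4)$. By (7), $R_{\ell,b}(T)\ge c^3e^{m(v-2)}$. Substituting in (12) proves (5) for large $\ell$. ∎

### A.5 Proof of Theorem 2

*Proof of (ii).* Suppose a valid learner of polynomial cost satisfies (6) at only finitely many size bounds, with $c$ from Lemma 1. We construct an FPRAS.

*Parameters.* Let $\ell$ be large and $b\le\ell$. In this proof, put $r=\ell^2$ and $m=\ell^{c_1}$ for a fixed integer $c_1\ge\max\{5,3/\delta\}$. The instances below have dimension $d\le3m\ell^3$, so $d^{1-\delta}=o(m)$. Their size is bounded by a fixed polynomial $S(\ell)$, provided their constants have at most $\ell$ fractional bits.

Let $T$ be the learner's cost at size $S(\ell)$. Let $\zeta$ be the largest power of two not exceeding $1/(\ell Tmr)$, and set

$$\eta=\frac1{\ell Tm},\qquad\kappa=m(r\zeta+e^{-\ell})\le\frac2{\ell T}.$$

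Because $T$ is polynomial in $\ell$, the last inequality and the proviso on precision hold for large $\ell$.

Fix a bucket of width $\zeta$, with parameters $z_0,h$. Call its members *heavy*. Call $s\in\mathcal F_{\ell,b}$ *light* if $\log Z(s)\le z_0-1/\ell$.

*Claim. No law $\pi_1$ on heavy scores is $(T,\eta)$-indistinguishable from a law $\pi_0$ on light scores.* Here a test receives only the score, without a response.

Suppose such laws exist. Let $\tilde s$ be the $r$-fold sum of $s+z_0$ with itself. Then $Z(\tilde s)\in[1,e^{r\zeta}]$ for heavy $s$, and $Z(\tilde s)\le e^{-\ell}$ for light $s$. Define

$$G=\bigoplus_{i=1}^m(\tilde s_{i0}\vee\tilde s_{i1}).$$

Under $\mathsf W$, draw all $2m$ scores independently from $\pi_1$, and let $\nu_G=p_G$. Under $\mathsf N$, independently for each $i$, draw a uniformly chosen member of the pair from $\pi_1$ and the other from $\pi_0$. Then

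$$Z(G)\in[1,e^\kappa]\ \text{ under }\mathsf W,\qquad2^mZ(G)\in[1,e^\kappa]\ \text{ under }\mathsf N .$$

This gives condition (d) of Lemma 1 and the first part of (a), with $z=-m\log2$ and $z'=0$.

Let $\sigma\in\{0,1\}^m$ record the branches taken by $Y\sim p_G$. Then

$$\mathbb P(\sigma\mid G)=\frac{\prod_iZ(\tilde s_{i\sigma_i})}{2^mZ(G)} .$$

Under $\mathsf N$, the unique all-heavy path has probability at least $e^{-\kappa}$. Under $\mathsf W$, every path has probability within a factor $e^{\pm\kappa}$ of $2^{-m}$.

Given $G$ and $\sigma$, the response has $mr$ independent blocks $Y_{ij}\sim p_{s_{i\sigma_i}}$, and

$$-\log p_G(Y)=\Sigma-m\log2-\log\mathbb P(\sigma\mid G),\qquad\Sigma=-\sum_{i,j}\log p_{s_{i\sigma_i}}(Y_{ij}).$$

On an all-heavy path, $\Sigma$ has mean within $\kappa$ of $mrh$ and variance at most $m\ell^4$. So $|\Sigma-mrh|\le m/20$ with probability $1-O(1/\ell)$. Conditions (a) and (b) follow with

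$$M=mrh-m\log2+m/10,\qquad\Gamma=2m/5 .$$

For (c), each law of $(G,Y)$ is within $\kappa$ in total variation of the following experiment. Draw $\sigma$ uniformly, draw the scores on that path from $\pi_1$, and draw $Y$ from those scores. Then draw the $m$ remaining scores independently, from $\pi_0$ in the narrow case and from $\pi_1$ in the wide case. These remaining scores are independent of $Y$. A hybrid over them bounds the difference in acceptance probabilities by

$$2\kappa+m\eta\le\frac5{\ell T}\le\frac{\kappa_0}T .$$

Lemma 1 now gives a well-specified instance on which the volume ratio is at least $c^2e^{2m/5}\ge e^{d^{1-\delta}}$ with probability at least $c$. For large $\ell$ this contradicts our assumption, which proves the claim.

*Estimating the partition function.* By the claim and the finite minimax theorem, each bucket with a nonempty light set has a mixture $\varphi$ of cost-$T$ tests such that

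$$\varphi(s_1)-\varphi(s_0)\ge\eta\qquad\text{for every heavy }s_1\text{ and every light }s_0 .$$

Thresholding the average of $O(\ell/\eta^2)$ draws accepts heavy scores and rejects light ones, with error probability at most $2^{-2\ell}$. In the circuit model, one draw is correct on all descriptions and can be hardwired. If there are no light scores, always accept.

Given $s$, run this procedure for each of the polynomially many buckets and return the largest accepted $z_0$. With probability $1-o(1)$, the bucket containing $s$ accepts and every bucket with $z_0\ge\log Z(s)+1/\ell$ rejects. The error is then at most $1/\ell$. Taking $\ell$ at least $1/\varepsilon$ and at least the size of $s$ gives an FPRAS. ∎

*Proof of (i).* The learner normalizes each checkpoint, selects one by likelihood, and calibrates its ranks.

*Normalization.* The integral of $e^{-g}$ over a dyadic box is an expression in box integrals of the leaves, using only sums, products, and positive constants. Logarithmic errors at most add under these operations. Self-reducibility and the FPRAS therefore approximate all such integrals at polynomial cost.

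Bisect the cube one coordinate at a time down to its cells, obtaining a binary tree of depth $D\le S^2$. At each node, estimate the integrals over the two children and convert them to positive, finite-precision branching probabilities that sum to one. Use a single seed throughout. For every seed, this defines a conditional density $q_k(\cdot\mid x)$ that can be evaluated and sampled by following one path.

By taking medians, we can make each branching probability accurate to a factor $e^{\pm1/(Dn)}$, except with probability $2^{-D}n^{-2}$ per node. A union bound shows that, for each $x$,

$$\mathbb P\big(q_{k^\star}(\cdot\mid x)\ge e^{-1/n}p(\cdot\mid x)\big)\ge1-n^{-2}.\tag{13}$$

*Selection.* Let $\widehat k$ maximize the likelihood of the first $n$ observations, and write $\widehat q=q_{\widehat k}$. Given the seed, define

$$A_k=\mathbb E_X\int\sqrt{p\,q_k}\,d\mu,\qquad W_k=A_k^{-n}\prod_{i=1}^n\sqrt{\frac{q_k(Y_i\mid X_i)}{p(Y_i\mid X_i)}} .$$

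Each $W_k$ has mean one. By (13), with probability at least $1-1/n$, the product for $\widehat k$ is at least $e^{-1/2}$. On that event,

$$n(1-A_{\widehat k})\le-n\log A_{\widehat k}\le\tfrac12+\log\Big(1+\sum_kW_k\Big).$$

Jensen's inequality gives $\mathbb E(1-A_{\widehat k})\le\{3/2+\log(1+K)\}/n$.

Let $t(x)$ be the total variation distance between $p(\cdot\mid x)$ and $\widehat q(\cdot\mid x)$. Since $t(x)^2\le2(1-\int\sqrt{p\,\widehat q}\,d\mu)$, we have $\mathbb E\,t(X)\le C\sqrt{(\log K)/n}$.

*Calibration.* Split each cell into at least $n$ equal dyadic pieces. At each $x$, order the pieces by decreasing $\widehat q(\cdot\mid x)$, breaking ties lexicographically. Let $U(x,y)$ be the $\widehat q$-mass of the pieces up to and including that of $y$.

Estimate $U$ by the corresponding fraction $\widehat U$ of $n$ draws from $\widehat q(\cdot\mid x)$, using a second fixed seed. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\xi(x)=\sup_y|\widehat U-U|$ has mean $O(n^{-1/2})$.

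Let $\widehat\gamma$ be the conformal quantile of $\widehat U$ on the other $n$ observations, capped at one. Return $\widehat C(x)=\{y:\widehat U(x,y)\le\widehat\gamma\}$. This learner is valid by exchangeability.

For every $u\in[0,1]$, the set $\{\widehat U\le u\}$ is an initial segment of the order, and its $\widehat q$-mass is within $\xi(x)+1/n$ of $u$. Its true conditional mass is therefore within

$$e_0(x):=t(x)+\xi(x)+1/n$$

of $u$. Consequently, the distribution function of $\widehat U(X,Y)$ is uniformly within $\mathbb E_Xe_0(X)$ of the identity on $[0,1]$. Applying DKW to the calibration sample gives

$$\mathbb E|\widehat\gamma-(1-\alpha)|\le\mathbb E\,e_0(X)+O(n^{-1/2}).$$

The coverage claim follows with $e(x)=e_0(x)+|\widehat\gamma-(1-\alpha)|$.

Finally, a set of conditional probability at least $1-\alpha+e(x)$ has $\widehat q$-mass at least $\widehat\gamma+\xi(x)+1/n$. This is at least the $\widehat q$-mass of $\widehat C(x)$. An initial segment has the least volume among sets of at least its $\widehat q$-mass, which proves the volume claim. ∎

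### A.6 Proof of Theorem 3

*Proof.* Let $D=d-\log_2J$, and divide $[0,1]^D$ into $N=2^{tD}$ cells of side $2^{-t}$. For a nonempty set $A$ of cells, let $G_A$ equal $0$ on $A$ and $3tD$ elsewhere. Since $e^{-3tD}\le N^{-4}$,

$$|A|/N\le Z(G_A)\le(1+N^{-3})\,|A|/N ,$$

and $p_{G_A}$ is within $N^{-3}$ of the uniform law on $A$ in total variation.

We take $|A|=1$ under $\mathsf N$ and $|A|=V$ under $\mathsf W$, with $V=N^{1-o(1)}$. Let $T$ be the learner's cost. Conditions (a), (b), and (d) of Lemma 1 hold for large $D$, with $M=1-\log N$ and $\Gamma=\log V-1$. Once (c) is verified, (7) gives

$$\sup_x\mu(C^\star(x))\le\frac{e}{cN},\qquad\mathbb E\mu(\widehat C(X))\ge\frac{c^2V}{N}=2^{-o(d)},$$

which is the theorem. In checking (c), we may take $Y$ exactly uniform on $A$, at a cost of $2N^{-3}$.

*(i)* Let $A$ be uniformly random of the prescribed size, with $V=\lfloor N/(DT^2)\rfloor$. Couple the two experiments through the cell of $Y$. The wide set then adds $V-1$ uniformly random other cells. A test run on the narrow score queries one of these with probability at most $TV/N\le1/(DT)$. Otherwise the two runs agree. This proves (c).

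*(ii)* We use a lossy function, following Peikert & Waters (2008). Let $\mathfrak g$ generate a DDH group whose order $\mathfrak q$ is a $\lambda$-bit prime. Put $D=\lambda^2$, so that vectors in $\mathbb Z_{\mathfrak q}^{t\lambda}$ label distinct cells.

Under DDH, the entrywise power $\mathfrak g^{B}$ of a uniform invertible $t\lambda\times t\lambda$ matrix $B$ is computationally indistinguishable from that of a uniform rank-one matrix (Naor & Segev, 2009). Draw $v$ uniformly and set

$$A=\{v':\ \mathfrak g^{Bv'}=\mathfrak g^{Bv}\}.$$

A polynomial-size circuit for $G_A$ can be written from $\mathfrak g^B$ and $\mathfrak g^{Bv}$. Given these data, $v$ is uniform on $A$. We have $|A|=1$ when $B$ is invertible, and $|A|=\mathfrak q^{t\lambda-1}=N^{1-o(1)}$ when $B$ has rank one.

The pair $(G_A,v)$ can be generated efficiently from $\mathfrak g^B$. Its two laws are therefore distinguished with negligible advantage by polynomial-size tests. Since $T$ is polynomial in $\lambda$, this proves (c). ∎
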